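# Resilience of nonlinear feedback systems via fractional Kreiss norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable real linear time-invariant (LTI) system $G$ of order $n$ in feedback with an unknown, possibly time-varying, memoryless nonlinearity bounded by $|z|^k$, $k\ge2$. For $1\le p\le 2$ we show that the smallest destabilizing $L^p$ disturbance is determined by the norm $\sup_{{\rm Re}(s)>0}{\rm Re}(s)^\theta\,\overline\sigma(G(s))$, where $\theta=(k-1)/(kp)$. Upper and lower bounds differ by a factor of order $n^{1/p}$, with an additional logarithm when $k=2$. The power of $n$ is optimal, and for $k=p=2$ the logarithm cannot be replaced by a constant. The Kreiss system norm, which is the case $\theta=1$, admits no such estimate.

In closed loop, we prove that cheap LQG control is nearly optimal for resilience among all LTI controllers, for all these $p$ and $k$ at once. For fixed channel dimensions the loss is $O(n^{1/p})$, with $n$ the plant order, times the logarithm of the competing closed-loop order when $k=2$.

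## 1. Introduction

A linearly stable system may lose stability under very small disturbances when these are first amplified and then fed back through a nonlinearity. Apkarian and Noll [1] study this effect for the plant

$$
\dot x=Ax+B\phi(z)+Bw+B_uu,\qquad z=Cx,\qquad y=C_yx, \tag{1}
$$

where $\phi$ vanishes to higher order at the origin. Continuing [2], they tune a controller $u=Ky$ so that the linear channel $G:w\to z$ has a small *Kreiss system norm*

$$
\mathcal K(G)=\sup_{{\rm Re}(s)>0}{\rm Re}(s)\,\overline\sigma(G(s)).
$$

By their extension of the Kreiss matrix theorem [3,4], this norm is within a factor $en$ of the peak $\mathcal M_0(G)$ of the impulse response. The step from a small peak to a resilient nonlinear loop remains a heuristic in [1], and each design is certified afterwards.

This leaves two questions. Which norm of the linear channel, if any, determines the resilience of the nonlinear loop? And how close can a tractable linear design come to the best possible resilience?

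We answer both in the worst-case setting of absolute stability. Let $G(s)=C(sI-A)^{-1}B$ be real, with $A$ Hurwitz of size $n$. A *motion* with disturbance $w$ is a solution $(x,v)$, on some interval $[0,t_*)$ with $t_*\le\infty$, of

$$
\dot x=Ax+B(w+v),\quad z=Cx,\quad x(0)=0,\qquad |v(t)|\le |z(t)|^k\ \text{ a.e.} \tag{2}
$$

This covers every $v=\phi(t,z)$ with $|\phi(t,z)|\le|z|^k$. The *resilience radius* is

$$
\rho_{p,k}(G)=\inf\{\|w\|_p:\ \text{some motion with disturbance $w$ has unbounded output }z\}.
$$

The case $p=1$ describes disturbances of finite consumption, and $p=2$ those of finite energy. The Lorenz and Brunton–Noack models in [1] have $k=2$ and $k=3$. Replacing $|z|^k$ by $a|z|^k$ only multiplies the radius by $a^{-1/(k-1)}$.

Theorem 1 bounds $\rho_{p,k}$ from both sides by a Kreiss norm with a fractional power of ${\rm Re}(s)$, for $k\ge2$ and $1\le p\le2$. Theorem 2 shows that the resulting power of $n$ is exact and that quadratic nonlinearities are a critical case. Theorem 3 gives a global guarantee for synthesis: a controller obtained from two Riccati equations competes with LTI controllers of every order.

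Threshold amplitudes have a long history in hydrodynamic stability. Scaling laws for particular low-dimensional models were derived in [5,6]. Sufficient conditions for stability come from resolvent bounds [7] and from quadratic constraints [8,9]. In the other direction, Galkowski [10] proves nonlinear instability for a linearly stable semiclassical equation with large pseudospectrum. These works give one-sided bounds or treat specific equations. We know of no published two-sided estimate for a general channel $(A,B,C)$, nor of a corresponding guarantee for feedback design. For $k=1$, the necessity of a frequency-domain test up to a constant is a question of Megretski [11].

Several of our tools have precedents. The weight ${\rm Re}(s)^{1/2}$ occurs in Weiss's resolvent condition for admissibility [12]. Our instability argument starts from Kaplan's test function method [13]. Lemmas 1 and 2 are matrix-valued inverse embeddings for rational functions, of the type studied by Dyn'kin [14] and by Baranov and Zarouf [15]. Their proofs adapt the kernel technique of [16] and Dyn'kin's use of Green's formula.

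Sections 2 and 3 state the results for analysis and synthesis. Section 4 contains the norm estimates and the lower bound on the radius. Section 5 constructs destabilizing disturbances. Section 6 treats the closed loop, and Section 7 the attainment of the bounds.

### Notation

Vectors carry the Euclidean norm $|\cdot|$. For matrices, $\overline\sigma$ is the largest singular value, $|\cdot|_q$ the Schatten norm, and $M^H$ the conjugate transpose. Conjugate exponents are primed, and $\hat f$ is the Laplace transform. We put

$$
\|G\|_{H_r}=\Big(\frac1{2\pi}\int_{\mathbb R}\overline\sigma(G(j\omega))^r\,d\omega\Big)^{1/r}.
$$

The Hardy–Littlewood maximal operator is $\mathsf M$. We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on the exponents involved. In particular $c$ never depends on the system, its order, or the numbers of inputs and outputs.

## 2. Fractional Kreiss norm

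For $0<\theta<1$ define

$$
\mathcal K_\theta(G)=\sup_{{\rm Re}(s)>0}{\rm Re}(s)^\theta\,\overline\sigma(G(s))
=\sup_{\mu>0}\ \mu^\theta\,\big\|C(sI-(A-\mu I))^{-1}B\big\|_\infty. \tag{3}
$$

Like $\mathcal K$, this is a worst-case $H_\infty$ norm over one real parameter. Put

$$
\ell_k(n)=1\ \text{ for }k>2,\qquad \ell_2(n)=\log(n+1).
$$

**Theorem 1.** *Let $1\le p\le2$, $2\le k<\infty$ and $\theta=1/(pk')$. There are $c_1,c_2>0$, depending only on $p$ and $k$, such that every nonzero, real, stable, strictly proper system $G$ of order $n$ satisfies*

$$
c_1\,n^{-1/p}\ \le\ \rho_{p,k}(G)\,\mathcal K_\theta(G)^{k'}\ \le\ c_2\,\ell_k(n). \tag{4}
$$

*If $\|w\|_p<c_1n^{-1/p}\mathcal K_\theta(G)^{-k'}$, then every motion on $[0,\infty)$ satisfies $x(t)\to0$.*

For quadratic nonlinearities, the radius is therefore governed by $\mathcal K_{1/2}^{-2}$ under finite consumption and by $\mathcal K_{1/4}^{-2}$ under finite energy.

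**Theorem 2.** *(a) For $p,k,\theta$ as in Theorem 1 and every odd $n$, there is a SISO system of order $n$ with $\rho_{p,k}\,\mathcal K_\theta^{k'}\lesssim n^{-1/p}$. Instability at this level is produced by the static nonlinearity $\phi(z)=|z|^k$.*

*(b) For infinitely many $n$, there is a SISO system of order $n$ with $\rho_{2,2}\,\mathcal K_{1/4}^{2}\gtrsim\sqrt{\log n}$.*

Neither $\mathcal K$ nor $\mathcal M_0$ can replace $\mathcal K_\theta$ in (4), even at a fixed decay rate.

**Example 1.** Let $L\ge1$, $0<\varepsilon<1$, and

$$
G_1=\frac1{s+\varepsilon},\qquad G_2=L\Big(\frac{1-\varepsilon}{s+1}+\frac{\varepsilon}{s+\varepsilon}\Big).
$$

Both have spectral abscissa $-\varepsilon$. We have $\mathcal K=\mathcal M_0=1$ for $G_1$ and $\mathcal K=\mathcal M_0=L$ for $G_2$. However, $\mathcal K_\theta(G_1)\ge\varepsilon^{\theta-1}/2$ and $\mathcal K_\theta(G_2)\le2L$. By (4), $\rho_{p,k}(G_2)/\rho_{p,k}(G_1)\to\infty$ as $\varepsilon\to0$.

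**Remark 1.** The lower bound in (4) applies in particular to static nonlinearities, but the upper bound needs time dependence. Take $G=1/(s^2+\varepsilon s+1)$ and a continuous $\phi$ with $|\phi(z)|\le|z|^k$. While $|z|\le1$, the energy $E=\frac12\dot z^2+\frac12z^2-\int_0^z\phi$ satisfies $E\ge z^2/6$ and $\dot E\le|w|\sqrt{2E}$. Hence $\|w\|_1\le1/2$ keeps $|z|<1$ for every $\varepsilon$, although $\mathcal K_\theta(G)\to\infty$ as $\varepsilon\to0$.

## 3. Resilience maximization

We return to the plant (1), of order $n$. Here $A$ need not be stable. Assume that $(A,B_u)$ is stabilizable, $(C_y,A)$ is detectable, and $B,C\neq0$. Controllers are real, proper, finite-dimensional LTI systems, and $T(K)$ denotes the closed-loop channel $w\to z$.

For a class $\mathscr K$ of stabilizing controllers, which may encode structure and loop-shaping constraints, Theorem 1 leads to the program

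$$
\text{minimize }\ \mathcal K_\theta(T(K))\qquad\text{subject to }\ K\in\mathscr K. \tag{5}
$$

Applying (4) twice gives the following.

**Corollary 1.** *Let $p,k,\theta$ be as in Theorem 1, and let all closed loops in $\mathscr K$ have order at most $N$. Every global minimizer $K^*$ of (5) satisfies*

$$
\sup_{K\in\mathscr K}\rho_{p,k}(T(K))\lesssim N^{1/p}\,\ell_k(N)\,\rho_{p,k}(T(K^*)).
$$

Program (5) is nonconvex in general. Without constraints on the controller, it can be bypassed. Let $K_\varepsilon$ be the LQG controller with

- state weight $C^TC+\varepsilon^2I$ and control weight $\varepsilon^2I$;
- process noise covariance $BB^T+\varepsilon^2I$ and measurement noise covariance $\varepsilon^2I$.

It has order $n$ and depends on neither $p$ nor $k$.

**Theorem 3.** *Let $1\le p\le2$, $2\le k<\infty$, $0<\alpha\le1$, and $d=\min({\rm rank}\,B,{\rm rank}\,C)$. There is $c_3>0$, depending only on $p,k,\alpha$, such that for every stabilizing LTI controller $K$, of any order $n_K$,*

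$$
\liminf_{\varepsilon\to0}\ \rho_{p,k}(T(K_\varepsilon))\ \ge\ \frac{c_3}{n^{1/p}\,d^{\alpha}\,\ell_k(n+n_K)}\ \rho_{p,k}(T(K)). \tag{6}
$$

For $k>2$ the factor is independent of $n_K$, so (6) compares LQG control with the supremum over all stabilizing LTI controllers.

## 4. Norm estimates

In Sections 4.1 and 4.2, $0<\theta<1$ is arbitrary and $r=1/\theta$. Let $\chi(s)=\prod_{i=1}^N(s-\lambda_i)$ be Hurwitz. Denote by $\mathcal R_\chi$ the space of strictly proper complex matrix functions $F$ for which $\chi F$ is polynomial. Put

$$
\Theta(s)=\prod_{i=1}^N\frac{s+\bar\lambda_i}{s-\lambda_i},\qquad
\beta(y)=\sum_{i=1}^N\frac{2|{\rm Re}\,\lambda_i|}{|jy-\lambda_i|^2}.
$$

Then $\Theta$ is inner and $\mathcal R_\chi=H_2\ominus\Theta H_2$. Moreover,

$$
\int_{\mathbb R}\beta=2\pi N,\qquad |\Theta'(x+jy)|\le\min\{\beta(y),1/x\}\quad(x\ge0). \tag{7}
$$

The two derivative bounds follow from the product rule and from Cauchy's estimate.

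### 4.1. From the Kreiss norm to the Hardy norm

**Lemma 1.** *For $G\in\mathcal R_\chi$ we have $\|G\|_{H_r}\lesssim N^\theta\mathcal K_\theta(G)$.*

**Proof.** Fix $\omega\in\mathbb R$ and $\mu>0$. Let

$$
E(s)=\frac{1-\Theta(j\omega)/\Theta(s)}{j\omega-s},
$$

which is regular at $j\omega$. For $F\in\mathcal R_\chi$ we claim that

$$
F(j\omega)=\frac1{2\pi}\int F(jy)E(jy)\,dy,\qquad
F(j\omega)-F(\mu+j\omega)=\frac1{2\pi}\int \frac{\mu\,F(jy)E(jy)}{\mu+j\omega-jy}\,dy. \tag{8}
$$

To see this, indent the contour to the left of $j\omega$. The terms containing $F/\Theta$ are analytic to the left of the contour and are $O(s^{-2})$, so they integrate to zero. The other terms give (8) by residues on the right.

Apply the first identity to $F(s)=(1-\Theta(s)/\Theta(j\omega))/(s-j\omega)$, which equals $\bar E$ on the axis. By (7),

$$
\int|E(jy)|^2dy\le2\pi\beta(\omega).
$$

Also $|E(jy)|\le2/|y-\omega|$.

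Let $f(y)=\overline\sigma(G(jy))$. Fix $1<b<\min(2,r)$ and put $f^*=(\mathsf Mf^b)^{1/b}$. On the shell $S_h=\{h/2<|y-\omega|\le h\}$, the two bounds on $E$ give $\int_{S_h}|E|^{b'}\lesssim h^{2-b'}\beta(\omega)$. By Hölder's inequality,

$$
\int_{S_h}f\,|E|\lesssim (h\beta(\omega))^{1/b'}f^*(\omega).
$$

The remaining factor in the second identity of (8) is at most $\min(1,2\mu/h)$ on $S_h$. We sum over $h=2^i\mu$, $i\in\mathbb Z$. The series converges at both ends because $0<1/b'<1$, and we obtain

$$
f(\omega)\le\mu^{-\theta}\mathcal K_\theta(G)+c\,(\mu\beta(\omega))^{1/b'}f^*(\omega).
$$

Choose $\mu=\eta/\beta(\omega)$ and take $L^r$ norms. Since $b<r$, the maximal theorem and (7) give

$$
\|f\|_r\le(2\pi N/\eta)^\theta\,\mathcal K_\theta(G)+c'\eta^{1/b'}\|f\|_r,
$$

where $c'$ depends only on $r$. The norm $\|f\|_r$ is finite because $r>1$. Taking $c'\eta^{1/b'}=1/2$ completes the proof. $\square$

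### 4.2. Systems of arbitrary order

The closed loop requires an estimate in which only the test function has bounded order. Write

$$
\langle T,\Gamma\rangle=\frac1{2\pi}\int{\rm Tr}\big(\Gamma(jy)^HT(jy)\big)\,dy,
$$

and let $\|\Gamma\|_{r,q}$ be the $L^r(dy/2\pi)$ norm of $|\Gamma(jy)|_q$.

**Lemma 2.** *Let $T$ be stable, strictly proper and rational, of any order. Let $\Gamma\in\mathcal R_\chi$ and $1<q<\infty$. Then*

$$
|\langle T,\Gamma\rangle|\lesssim N^\theta\,\|\Gamma\|_{r',q'}\sup_{{\rm Re}(s)>0}{\rm Re}(s)^\theta|T(s)|_q .
$$

**Proof.** Normalize the supremum to $1$. The function $\tilde\Gamma(s)=\Theta(s)\Gamma(-\bar s)^H$ is stable and strictly proper, and $\Gamma^H=\bar\Theta\tilde\Gamma$ on the axis. Hence $F={\rm Tr}(\tilde\Gamma T)$ is analytic in the closed right half-plane and is $O(s^{-2})$. Green's formula gives

$$
2\pi\langle T,\Gamma\rangle=\int F\bar\Theta\,dy=-2\iint_{x>0}F\,\overline{\Theta'}\,dx\,dy .
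$$

The Poisson representation of $\tilde\Gamma$ shows that $|F(x+jy)|\le x^{-\theta}\,\mathsf M(|\Gamma|_{q'})(y)$. By (7),

$$
\int_0^\infty x^{-\theta}|\Theta'(x+jy)|\,dx\le\frac{\beta(y)^\theta}{\theta(1-\theta)}.
$$

The claim follows from Hölder's inequality, the maximal theorem in $L^{r'}$, and $\|\beta^\theta\|_r=(2\pi N)^\theta$. $\square$

### 4.3. Lower bound on the resilience radius

From now on $\theta=1/(pk')=1/p-1/(kp)$ and $r=1/\theta$.

**Proposition 1.** *Let $1\le p\le 2$ and $k\ge2$. If $\|w\|_p<(2\|G\|_{H_r})^{-k'}$, then all motions are bounded, and those on $[0,\infty)$ tend to zero.*

**Proof.** Put $\gamma=\|G\|_{H_r}$ and let $g$ be the impulse response. We have $p\le2\le kp$ and $1/(kp)'=1/r+1/p'$. Hausdorff–Young and Hölder therefore give, with measure $d\omega/2\pi$ on the axis,

$$
\|g*f\|_{kp}\le\|G\hat f\|_{(kp)'}\le\gamma\|\hat f\|_{p'}\le\gamma\|f\|_p .
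$$

Choose $\delta$ with $\|w\|_p<\delta<(2\gamma)^{-k'}$. By causality, the continuous function $Z(t)=\|z\|_{L^{kp}(0,t)}$ satisfies $Z\le\gamma(\delta+Z^k)$ and $Z(0)=0$. It cannot reach $2\gamma\delta$, because $(2\gamma\delta)^k<\delta$. Thus $\|v\|_p\le\delta$. Since $A$ is Hurwitz and $w+v\in L^p$, the assertions follow. $\square$

Proposition 1 and Lemma 1, with $\chi(s)=\det(sI-A)$, prove the left inequality in (4) and the convergence statement.

## 5. Destabilizing disturbances

We now prove the right inequality in (4). A real input can pump a complex mode only with a weight $|\cos(\omega t+\varphi)|$, and the output may concentrate near the zeros of this weight. This is harmless for $k>2$, but it is the main difficulty for $k=2$.

### 5.1. Normalization

The supremum in (3) is attained at some $s$. The real or the imaginary part of $G(s)$ has norm at least $\overline\sigma(G(s))/2$. Hence there are real unit vectors $b,c$ with $\mathcal K_\theta(c^TGb)\ge\mathcal K_\theta(G)/2$. Each motion of $c^TGb$ gives a motion of $G$, so $\rho_{p,k}(G)\le\rho_{p,k}(c^TGb)$. It therefore suffices to treat SISO systems.

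For $\gamma,\mu>0$, the substitution

$$
\tilde z(t)=\gamma^{1/(k-1)}z(t/\mu),\qquad (\tilde w,\tilde v)(t)=\gamma^{k'}(w,v)(t/\mu)
$$

maps the motions of $G$ onto those of $\gamma^{-1}G(\mu s)$. It leaves $\rho_{p,k}\mathcal K_\theta^{k'}$ unchanged. So we may assume that $\mathcal K_\theta(G)=1$, attained at $1+j\omega$ with $\omega\ge0$.

Cauchy's estimate gives $|G'|\le4$ on ${\rm Re}(s)=1$. Replacing $\omega$ by $\max(\omega,1/8)$, we arrive at

$$
\mathcal K_\theta(G)=1,\qquad s_0=1+j\omega,\qquad\omega\ge\tfrac18,\qquad|G(s_0)|\ge\tfrac12 .
$$

For every nonnegative $\pi$-periodic function $F$ and every $\varphi$, summing over periods shows that

$$
\int_0^\infty e^{-t/2}F(\omega t+\varphi)\,dt\le\frac{28}{\pi}\int_0^\pi F. \tag{9}
$$

Fix $0<\delta<\rho_{p,k}(G)$. We must show that $\delta\lesssim\ell_k(n)$. Let $w(t)=\delta\,{\rm sgn}(\cos\omega t)$ on $[0,1]$, and $w=0$ afterwards. Then

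$$
\|w\|_p=\delta,\qquad {\rm Re}\,\hat w(s_0)\ge\frac\delta e\int_0^1\cos^2\omega t\,dt\ge\frac\delta8 .
$$

All motions with this disturbance have bounded output. In particular, any rule $v=\sigma(t)|z|^k$ with $|\sigma|\le1$ generates a motion on $[0,\infty)$. Put

$$
\zeta(t)=\hat w(s_0)+\int_0^te^{-s_0\tau}v(\tau)\,d\tau,\qquad I=\int_0^\infty e^{-t}|z|\,dt.
$$

Since $\hat z(s_0)=G(s_0)\zeta(\infty)$, we have

$$
|\zeta(\infty)|\le2I. \tag{10}
$$

### 5.2. Nonlinearities of order $k>2$

Let $\psi=\cos\omega t$ and choose $v={\rm sgn}(\psi)|z|^k$. Taking the real part of $\zeta(\infty)$ in (10) gives

$$
\frac\delta8\le\int_0^\infty e^{-t}\big(2|z|-|\psi||z|^k\big)dt\le2^{k'}\int_0^\infty e^{-t}|\psi|^{-1/(k-1)}dt .
$$

As $1/(k-1)<1$, (9) yields $\delta\lesssim1$.

### 5.3. Quadratic nonlinearities: a bound in terms of frequency

For $k=2$ the last integral diverges. What remains is the following consequence of (9) and Cauchy–Schwarz. If $\psi=\cos(\omega t+\varphi)$, $0<\eta\le1/2$, and $|\psi|\ge\eta$ on a set $E$, then

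$$
\int_Ee^{-t}|z|\lesssim\Big(\log\frac1\eta\int_Ee^{-t}|\psi|z^2\Big)^{1/2}. \tag{11}
$$

**Lemma 3.** *For $k=2$ we have $\delta\lesssim\log(16\omega)$.*

**Proof.** We construct a motion in stages. Let $a_i=2^i|\zeta(0)|$ and $t_0=0$. Stage $i$ starts at $t_i$, where $\zeta(t_i)=a_ie^{j\varphi_i}$. During this stage we use

$$
v={\rm sgn}(\psi_i)z^2,\qquad\psi_i=\cos(\omega t+\varphi_i).
$$

The stage ends when $|\zeta|$ first reaches $2a_i$. Since $z$ is bounded, so is $\zeta$. Hence there is a last stage $l$, and it never ends.

Let $J_i$ be the time interval of stage $i$. On $J_i$ the function ${\rm Re}(e^{-j\varphi_i}\zeta)$ starts at $a_i$, stays at most $2a_i$, and has derivative $e^{-t}|\psi_i|z^2$. Therefore

$$
\int_{J_i}e^{-t}|\psi_i|z^2\le a_i,\qquad|\zeta(\infty)|\ge a_l. \tag{12}
$$

Cut $J_i$ at the zeros of $\cos(\omega t+\varphi_i)$ and $\sin(\omega t+\varphi_i)$. On each piece, the real and imaginary parts of $e^{-j\varphi_i}\zeta$ are monotone and bounded in modulus by $2a_i$. Since $|\cos|+|\sin|\ge1$, the integral of $e^{-t}z^2$ over a piece is at most $8a_i$. The cuts are $\pi/(2\omega)$ apart, so

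$$
\int_{J_i}e^{-3t/2}z^2\lesssim\omega a_i .
$$

Take $\eta=1/(16\omega)$. Cauchy–Schwarz and (9) give

$$
\int_{J_i\cap\{|\psi_i|<\eta\}}e^{-t}|z|\lesssim(\omega a_i\eta)^{1/2}\le a_i^{1/2}.
$$

On the rest of $J_i$ we use (11) and (12). Summing over the stages and applying (10), we get

$$
a_l\le2I\lesssim\sqrt{a_l\log(16\omega)} .
$$

Since $\delta/8\le a_0\le a_l$, the lemma follows. $\square$

### 5.4. Quadratic nonlinearities: a bound in terms of order

At high frequency we use the fact that a free response of order $n$ cannot concentrate on a very short interval. The next lemma is a Nikolskii inequality, proved by the shift-invariance argument of Borwein and Erdélyi [17].

**Lemma 4.** *Let $f(t)=Ce^{At}x_0$ be scalar, with $A$ of size $n$. For all real $t$ and $\tau>0$,*

$$
|f(t)|\le\frac n\tau\int_{t-\tau}^{t+\tau}|f| .
$$

**Proof.** As $x_0$ varies, these functions form a translation-invariant space of dimension at most $n$. Choose an Auerbach basis $(f_i)$ for the $L^1(0,\tau)$ norm. Then $|f|\le\|f\|_{L^1(0,\tau)}\sum|f_i|$ for every $f$ in the space. At some $t^*\in[0,\tau]$ we have $\sum|f_i(t^*)|\le n/\tau$. Apply the inequality at $t^*$ to $f(\cdot+t-t^*)$. $\square$

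We also use the classical bound $\|g\|_1\le2n\|G\|_\infty$ for stable, strictly proper SISO systems of order $n$; see [1, Section 5.3] and, in discrete time, [18]. Applied to $G(s+\omega/\pi)$, it gives

$$
\kappa:=\int_0^{\pi/\omega}|g|\le2en(\pi/\omega)^\theta. \tag{13}
$$

For $k=2$ we have $\theta\ge1/4$. If $\omega\le\pi(128en^2)^4$, then Lemma 3 already yields $\delta\lesssim\log(n+1)$. Otherwise (13) gives $\kappa\le1/(64n)$, and also $e^{\pi/\omega}\le2$. We assume this from now on.

Let $\eta=1/(8n)$ and $I_m=[m\pi/\omega,(m+1)\pi/\omega]$. Let $Z_m$ be the concentric subinterval of relative length $\eta$. On the complement $E$ of $\bigcup Z_m$, the function $\psi=\cos\omega t$ satisfies $|\psi|\ge\eta$. Choose

$$
v={\rm sgn}(\psi)\,z^2\,\mathbf 1_E,\qquad Y=\int_Ee^{-t}|\psi|z^2 .
$$

Then ${\rm Re}\,\zeta(\infty)\ge\delta/8+Y$ and $\int_0^\infty e^{-t}|w+v|\le\delta+8nY$.

On $I_m$, let $f$ be the free response from the state at the left endpoint. Then $\int_{I_m}|z-f|\le\kappa\int_{I_m}|w+v|$. Lemma 4 with $\tau=|I_m|/4$ gives

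$$
\int_{Z_m}|f|\le4n\eta\int_{I_m}|f|=\tfrac12\int_{I_m}|f|.
$$

Consequently,

$$
\int_{Z_m}|z|\le\int_{I_m\setminus Z_m}|z|+\kappa\int_{I_m}|w+v| .
$$

Insert the weight $e^{-t}$, which varies by a factor at most $2$ on $I_m$, and sum over $m$. By (10) and (11),

$$
\frac\delta8+Y\le2I\le6\int_Ee^{-t}|z|+4\kappa(\delta+8nY)\le c\sqrt{Y\log(8n)}+\frac\delta{16}+\frac Y2,
$$

with an absolute constant $c$. Thus $\delta\le8c^2\log(8n)$. This completes the proof of Theorem 1. $\square$

## 6. Estimates in closed loop

**Proof of Theorem 3.** Put $q=2/\alpha$. We show that every stabilizing $K$ satisfies

$$
\limsup_{\varepsilon\to0}\|T(K_\varepsilon)\|_{H_r}\lesssim n^\theta d^{1/q}\,\mathcal K_\theta(T(K)). \tag{14}
$$

Then (6) follows from Proposition 1 for $T(K_\varepsilon)$ and the upper bound in (4) for $T(K)$, because $k'/q\le\alpha$.

*Step 1: reduction to strictly proper $K$.* The controller $K/(1+\tau s)$ differs from $K$ by the multiplicative perturbation $\Delta=-\tau s/(1+\tau s)$. This changes $T(K)$ by $M_{12}(I-\Delta M_{22})^{-1}\Delta M_{21}$, where the $M_{il}$ are stable, strictly proper closed-loop maps. Both $\|\Delta M_{22}\|_\infty$ and $\|\Delta M_{21}\|_\infty$ are $O(\tau)$. So stability is retained for small $\tau$, and $\mathcal K_\theta(T(K))$ changes by $O(\tau)$. It suffices to prove (14) for strictly proper $K$.

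*Step 2: orthogonality.* Augment the plant to

$$
\dot x=Ax+Bw+\varepsilon w_1+B_uu,\qquad y=C_yx+\varepsilon w_2,\qquad z_\varepsilon=(Cx,\varepsilon x,\varepsilon u).
$$

Let $T_\varepsilon(K)$ be the closed loop from $(w,w_1,w_2)$ to $z_\varepsilon$. Its upper left block is $T(K)$. Its other blocks are $\varepsilon$ or $\varepsilon^2$ times fixed stable, strictly proper functions. Since $T(K)(s)$ has rank at most $d$,

$$
\limsup_{\varepsilon\to0}\ \sup_{{\rm Re}(s)>0}{\rm Re}(s)^\theta|T_\varepsilon(K)(s)|_q\le d^{1/q}\,\mathcal K_\theta(T(K)). \tag{15}
$$

The augmented $H_2$ problem is regular, and $K_\varepsilon$ is its solution. Let $F,L$ be the regulator and filter gains, and put $S=T_\varepsilon(K_\varepsilon)$. Standard $H_2$ theory [19], [20, Chapter 14] provides stable systems $U,V$ with these properties:

- Their state matrices are $A+B_uF$ and $A+LC_y$.
- On the axis, $U^HU=I$ and $VV^H=I$.
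- We have $T_\varepsilon(K)=S+UQV$ for some $Q\in H_2$.
- We have $\langle S,UWV\rangle=0$ for every $W\in H_2$.

Let $\chi(s)=\det(sI-A-B_uF)\det(sI-A-LC_y)$, with associated inner function $\Theta$. Then $\chi$ has degree $2n$ and $S\in\mathcal R_\chi$.

*Step 3: a test function of low order.* Let $P_+$ be the orthogonal projection of $L^2$ onto $H_2$. It is bounded for $\|\cdot\|_{r',q'}$, uniformly in the matrix size, because Schatten classes with exponent in $(1,\infty)$ are UMD spaces [21, Chapter 5]. The same holds for the orthogonal projection $P_\chi=P_+-\Theta P_+\bar\Theta$ onto $\mathcal R_\chi$, uniformly in $\chi$.

By duality, choose $\Lambda_0\in L^2$ with $\|\Lambda_0\|_{r',q'}\le1$ and $|\langle S,\Lambda_0\rangle|\ge\frac12\|S\|_{r,q}$. Put

$$
\Lambda=P_\chi\Lambda_0,\qquad W=P_+(U^H\Lambda V^H),\qquad\Gamma=\Lambda-UWV.
$$

Then $\|\Gamma\|_{r',q'}\lesssim1$. For every $X\in H_2$ we have $\langle\Theta X,W\rangle=\langle\Theta UXV,\Lambda\rangle=0$. Hence $W\in\mathcal R_\chi$, and so $\Gamma\in\mathcal R_{\chi^2}$.

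Furthermore $\langle UQV,\Gamma\rangle=\langle Q,U^H\Lambda V^H-W\rangle=0$. With Step 2 this yields

$$
\langle T_\varepsilon(K),\Gamma\rangle=\langle S,\Gamma\rangle=\langle S,\Lambda\rangle=\langle S,\Lambda_0\rangle .
$$

Lemma 2, applied with $\chi^2$ of degree $4n$, now gives

$$
\|T(K_\varepsilon)\|_{H_r}\le\|S\|_{r,q}\lesssim n^\theta\sup_{{\rm Re}(s)>0}{\rm Re}(s)^\theta|T_\varepsilon(K)(s)|_q .
$$

The constant is independent of $\varepsilon$ and $K$, so (15) proves (14). $\square$

## 7. Attainment of the bounds

### 7.1. Study of a delayed pulse

**Proof of Theorem 2(a).** Write $n=2N-1$ and let

$$
F_N(t)=\frac{\sin^2(Nt/2)}{N\sin^2(t/2)},\qquad g(t)=e^{-t}F_N(t-\pi).
$$

Since $F_N$ is the Fejér kernel, $g\ge0$ is the impulse response of a real stable system of order $n$.

We have $F_N(t-\pi)\le2$ on $[0,\pi/2]$, and $\int_0^\infty g\le2\pi/(1-e^{-2\pi})<7$. For ${\rm Re}(s)=\mu>0$ it follows that

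$$
|G(s)|\le\frac2{1+\mu}+7e^{-\pi\mu/2}.
$$

Hence $\mathcal K_\theta(G)\le9$. On the other hand, $F_N\ge4N/\pi^2$ on $[-1/N,1/N]$, so $g(t)\ge N/200$ for $|t-\pi|\le1/N$.

Let $I_m=[m\pi,m\pi+1/N]$. Take $w=400^2\,\mathbf 1_{I_0}$ and $v=|z|^k$. All signals are nonnegative. If $w+v\ge b\ge400^2$ on $I_m$, then on $I_{m+1}$ we have $z\ge b/200$ and $v\ge(b/200)^2\ge4b$. The output is therefore unbounded, in finite or infinite time. Thus $\rho_{p,k}(G)\le400^2N^{-1/p}$. $\square$

### 7.2. Study of a transport ring

The second example imitates the equation $U_t=U_{\xi\xi}+\sigma(t,\xi)U_\xi^2$, $|\sigma|\le1$, for which quadratic gradient growth is critical. We borrow two classical devices from that setting: the Hopf–Cole transform and Kruzhkov's doubling of variables.

**Proof of Theorem 2(b).** Let $R$ be a large integer, $N=R^2$ and $\nu=R^{-3}$. Consider the system of order $n=N+1$ given by

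$$
\begin{aligned}
\dot x_0&=x_N-x_0-\nu x_0+w+v,\\
\dot x_i&=R(x_{i-1}-x_i)-\nu x_i\quad(1\le i\le N),\qquad z=x_N-x_0 .
\end{aligned} \tag{16}
$$

Its state matrix is $\mathsf L-\nu I$. Here $\mathsf L$ generates the Markov chain that jumps from $0$ to $N$ at rate $1$, and from $i\ge1$ to $i-1$ at rate $R$. In particular, the system is stable.

*The Kreiss norm.* With $H(s)=(1+s/R)^{-N}$ and $D(s)=1+s-H(s)$, we have

$$
G(s-\nu)=\frac{s}{D(s)}-1 .
$$

At $s=2\nu+2\pi j/(R+1)$,

$$
\frac{H(s)}{1+s}=\exp\big(-(R+1)s+O(|s|^2)\big)=1+O(R^{-2}).
$$

Thus $|D(s)|\lesssim R^{-2}$ and $|G(s-\nu)|\gtrsim R$. Since ${\rm Re}(s-\nu)=R^{-3}$, this gives $\mathcal K_{1/4}(G)^2\gtrsim R^{1/2}$. It remains to prove that $\rho_{2,2}(G)\gtrsim\sqrt{(\log R)/R}$.

*A comparison inequality.* Let $X,X'$ be independent copies of the chain, started at $i\ne l$, and let $\tau$ be their first meeting time. Put

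$$
q_{il}(t)=e^{-\nu t}\,\mathbb P_{il}\big(\tau>t,\ 0\in\{X_t,X'_t\}\big).
$$

Appendix A shows that

$$
\max_{i\ne l}\|q_{il}\|_2\lesssim R^{1/2},\qquad\|q_{N0}\|_2=\|q_{0N}\|_2\lesssim R^{3/8}. \tag{17}
$$

Consider a motion on an initial interval where $|z|\le1/2$, and let $\Psi_{il}=e^{4(x_i-x_l)}$. Since $y+y^2/4\le e^y-1$ for $y\ge-2$, the constraint $|v|\le z^2$ implies

$$
\pm4(z+v)\le e^{\pm4z}-1.
$$

We use this at node $0$. At the other nodes we use $y\le e^y-1$, and for the damping we use $\Psi\log\Psi\ge\Psi-1$. For $i\neq l$, (16) then gives

$$
\dot\Psi_{il}\le(\mathsf L_2\Psi)_{il}-\nu(\Psi_{il}-1)+4|w|\,\Psi_{il}\,\mathbf 1_{\{0\in\{i,l\}\}},
$$

where $\mathsf L_2$ is the generator of $(X,X')$.

The function $\Psi-1$ vanishes initially and on the diagonal. The semigroup of the pair killed on the diagonal is positive. With $M=\max_{i,l}\Psi_{il}$, variation of constants yields

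$$
\Psi_{il}(t)-1\le4\int_0^tq_{il}(t-t')\,|w(t')|\,M(t')\,dt'. \tag{18}
$$

*Boundedness.* By (17), (18) and Cauchy–Schwarz,

$$
M(t)^2\le2+cR\int_0^tw^2M^2
$$

with an absolute constant $c$. If $\|w\|_2^2\le(\log R)/(10cR)$, Gronwall's lemma gives $M^2\le2R^{1/10}$. Now apply (18) to the pairs $(N,0)$ and $(0,N)$:

$$
e^{4|z(t)|}-1\lesssim R^{3/8}\cdot R^{-1/2}\sqrt{\log R}\cdot R^{1/20}=R^{-3/40}\sqrt{\log R}.
$$

For large $R$ this forces $|z|\le1/4$. By continuity, $|z|$ never reaches $1/2$. Every motion therefore has bounded output, as required. $\square$

## 8. Conclusion

For possibly time-varying nonlinearities of order $k\ge2$ and disturbances in $L^p$, $1\le p\le2$, the design principle of [1] becomes a theorem once ${\rm Re}(s)$ is replaced by ${\rm Re}(s)^{(k-1)/(kp)}$. The new criterion is still a worst-case $H_\infty$ norm over one parameter. For $p=1$ and $k>2$, its accuracy is linear in the order, as in the Kreiss matrix theorem. When the controller is unconstrained, cheap LQG control gives the global guarantee (6).

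Three points remain open. We have not determined the exact power of the logarithm for $k=p=2$, nor whether a logarithm is needed for $k=2$, $p=1$. We also do not claim that the factor in (6) is optimal.

## Appendix A. Proof of (17)

Let $h(t)=\mathbb P_0(X_t=0)$, so that $\hat h=1/D$. We first show that

$$
\int_0^\infty e^{-2\mu t}h(t)^2\,dt\lesssim(\mu R)^{-1/2}\qquad\text{for }R^{-3}\le\mu\le R^{-1}. \tag{19}
$$

We use Plancherel's theorem on the line $s=\mu+j\omega$, where $|H|\le(1+\mu R)^{-1}$. For $|\omega|\ge1$ we have $|D|\gtrsim|\omega|$, so this range contributes $O(1)$.

For $|\omega|\le1$, write $H/(1+s)=\varrho e^{-j\vartheta}$ with

$$
\vartheta=N\arctan\frac{\omega}{R+\mu}+\arctan\frac\omega{1+\mu}.
$$

Then $1-\varrho\gtrsim\mu R+\omega^2$ and $R/2\le d\vartheta/d\omega\le2R$. Where $|\vartheta-2\pi m|\le\pi$, it follows that

$$
|D|\gtrsim\mu R+m^2/R^2+|\vartheta-2\pi m| .
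$$

Consequently,

$$
\int_{-1}^1\frac{d\omega}{|D|^2}\lesssim\frac1R\sum_{m\in\mathbb Z}\frac1{\mu R+m^2/R^2}\le\frac1{\mu R^2}+\frac{\pi}{\sqrt{\mu R}}\lesssim(\mu R)^{-1/2}.
$$

This proves (19).

For every $i$, the function $\mathbb P_i(X_t=0)$ is the convolution of $h$ with the law of the hitting time of $0$. It therefore also satisfies (19). Taking $\mu=\nu$ gives the first bound in (17). Taking $\mu=1/t_1$ with $t_1=R^{5/2}$ gives

$$
\|q_{N0}\|_{L^2(0,t_1)}\lesssim R^{3/8}.
$$

For later times we use Kac's return time argument. The stationary law of the chain is $\pi_0=1/(R+1)$ and $\pi_i=\pi_0/R$ for $i\ge1$. The pair chain is irreducible, so $m(i,l)=\mathbb E_{il}\tau$ is finite.

We have $\mathsf L_2m=-1$ off the diagonal and $\mathsf L_2m\ge0$ on it. Also $(\mathsf L_2m)(0,0)=2m(N,0)$. Since $\mathsf L_2m$ has mean zero under $\pi\otimes\pi$, it follows that $2\pi_0^2\,m(N,0)\le1$. Markov's inequality gives

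$$
\mathbb P_{N0}(\tau>t_1)\le\frac{(R+1)^2}{2t_1}\lesssim R^{-1/2}.
$$

Finally, the Markov property at $t_1$ and Minkowski's inequality give

$$
\|q_{N0}\|_{L^2(t_1,\infty)}\le\mathbb P_{N0}(\tau>t_1)\max_{i\ne l}\|q_{il}\|_2\lesssim1 .
$$

This proves the second bound in (17). $\square$
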